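# A Sharp Condition for Exact Semidefinite Relaxation of Optimal Power Flow in Multiphase Networks with Wye, Delta and Neutral Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a sharp threshold for optimal power flow in unbalanced multiphase networks whose devices are connected in wye, in delta, or to a neutral wire. The threshold is stated through an index $\chi$, computed from the data, which compares marginal losses with the electrical separation of the controllable devices. When $\chi<1$, a semidefinite relaxation with two small additional constraints per device is exact on every topology. For every $\epsilon>0$, the problem is NP-hard on arbitrarily lightly loaded three-phase trees with $\chi<1+\epsilon$. We also prove that the relaxation now used for delta connections has a positive gap for almost all loads.

## I. Introduction

Optimal power flow (OPF) is nonconvex, but its semidefinite programming (SDP) relaxation often returns a global optimum [2]. For single-phase radial networks this is explained by several sufficient conditions, e.g. [3], [4]. Distribution networks are multiphase and unbalanced, and their relaxations [5], [6] are less well understood. Zhou, Chen and Low [1] proposed that exactness in this setting is governed by how far apart the critical buses are. Their method is applied to a loss-penalized problem in [7]. Both papers assume that every device is connected in wye, between a phase and the ground.

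Real feeders also have devices between two phases, or between a phase and a neutral wire. A relaxation for delta connections was introduced in [8] and extended in [10]. Its failures in simulations are attributed in [9] to non-unique solutions and numerical error. The guarantees in [9] assume that a rank-one voltage matrix has been found. A four-wire relaxation is given in [11], and [12] reviews the limitations of such models. We know of no condition on the data that guarantees exactness for either type of connection. In the other direction, OPF is NP-hard [13], [14], but the known reductions rely on operating limits and do not meet any exactness condition.

In this paper we treat all connections together and prove three results.

1. The failure for delta connections is a true gap. It occurs for almost all loads, however light (Theorem 1).
2. A strengthened relaxation is exact when $\chi<1$ (Theorem 2). To leading order, $\chi$ is the largest marginal loss divided by a separation $\rho$ of the controllable devices.
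3. The constant 1 is best possible for every polynomial-time method, unless P = NP (Theorem 3).

The principle suggested in [1], that devices should be spread out, thus has a quantitative form that marks a boundary of tractability.

We borrow several tools. Lemma 1 is the fixed-point argument of [15], and certifying optimality by a convex Lagrangian follows [2]. The added constraints are small pieces of second-order moment and localizing matrices [16], [17]. For linear costs, $\rho$ is a weighted version of Gustafson's cosine of an operator [18], and our condition parallels his criterion for operator products.

## II. System Model

### A. Network Structure

The network is a connected graph, radial or meshed, with slack bus 0. Each bus has some phase conductors and possibly a neutral, and each conductor is joined to bus 0 through lines. Each line has a complex symmetric admittance matrix with positive definite real part. Neutrals may be grounded through admittances with nonnegative real part. The slack voltages are given, with the neutral at zero.

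Let $Y$ be the admittance matrix with bus 0 deleted. It is symmetric and $\operatorname{Re}Y\succ0$. When no device is connected, each conductor has its slack voltage. Call this vector $V^\circ$.

There are $N$ *devices*. Each joins two conductors of one non-slack bus, or one such conductor and the ground. A closed delta counts as three devices. Let $H$ be the incidence matrix for which $HV$ lists the voltages across the devices. We assume that $w:=HV^\circ$ has no zero entry. Device currents $I$ produce the voltages $V=V^\circ+Y^{-1}H^{\mathsf T}I$.

Write $\circ$ for the entrywise product, and normalize $u_k:=(HV)_k/w_k$ and $x_k:=\bar w_kI_k$. With $B:=\operatorname{diag}(w)^{-1}H$ and $Z:=BY^{-1}B^{\mathsf H}$, the device injections $s$ satisfy

$$u=\mathbf 1+Zx,\qquad s=u\circ\bar x. \tag{1}$$

The network loss is $(V-V^\circ)^{\mathsf H}(\operatorname{Re}Y)(V-V^\circ)=x^{\mathsf H}Rx$, where $R:=(Z+Z^{\mathsf H})/2\succeq0$. Symmetry of $Y$ and $\operatorname{Re}Y\succ0$ give

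$$|R_{kl}|\le|Z_{kl}|=|Z_{lk}|,\qquad \ker Z=\ker Z^{\mathsf H}=\ker R=\ker B^{\mathsf H}. \tag{2}$$

Regard the devices as edges of a multigraph on the conductors and the ground. A *loop* is a cycle of this multigraph. The kernel in (2) consists of currents that circulate in loops. The kernel vectors supported on one loop are the multiples of a single vector, which is nonzero on every device of that loop.

### B. Optimal Power Flow

Let $\mathcal S\subset\mathbb C^N$ be nonempty, compact and convex. Let $f:\mathbb C^N\to\mathbb R$ be convex and let $a_k\ge0$. We study

$$\begin{aligned}\text{minimize}\quad&x^{\mathsf H}Rx+f(s)+\textstyle\sum_ka_k|s_k|^2\\ \text{subject to}\quad&(1),\quad s\in\mathcal S,\quad |u_k|\ge\tfrac12\ \ \forall k,\quad g_l(x)\le0\ \ \forall l.\end{aligned} \tag{3}$$

The real power imported at bus 0 equals the loss minus $\sum_k\operatorname{Re}s_k$, so any positive price on imports is covered after scaling. The bound $|u_k|\ge\frac12$ only excludes collapsed voltages. The finitely many *operating limits* $g_l$ are Hermitian quadratic functions of $V$, such as bounds on voltage magnitudes, line currents or unbalance.

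Device $k$ is *fixed* if $s_k$ is constant on $\mathcal S$, and *controllable* otherwise. Let $\mathcal C$ be the set of controllable devices. Each device has a rating $\sigma_k>0$, with
$$\mathcal S\subseteq\mathcal D:=\{s:|s_k|\le\sigma_k\ \forall k\}.$$
Throughout the paper we assume the standard solvability condition.

**A1:** $\xi:=\max_k\sum_l|Z_{kl}|\sigma_l<\frac14$.

The *loading* $\xi$ bounds the linearized relative voltage deviation. Put $v:=(1+\sqrt{1-4\xi})/2$, so that $v(1-v)=\xi$.

To relax (3), introduce
$$W=\begin{bmatrix}1&\tilde x^{\mathsf H}\\ \tilde x&L\end{bmatrix}\succeq0 .$$
For an expression that is affine in $x$, $\bar x$ and $xx^{\mathsf H}$, let $\langle\cdot\rangle$ denote its value after replacing $x$ by $\tilde x$ and $xx^{\mathsf H}$ by $L$. The *lift* of $x$ is the rank-one matrix with $\tilde x=x$ and $L=xx^{\mathsf H}$. The *basic relaxation* is

$$\begin{aligned}\text{minimize}\quad&\operatorname{tr}(RL)+f(s)+\textstyle\sum_ka_k|s_k|^2\\ \text{subject to}\quad&W\succeq0,\quad s=\langle u\circ\bar x\rangle\in\mathcal S,\quad\langle|u_k|^2\rangle\ge\tfrac14,\quad\langle g_l\rangle\le0.\end{aligned} \tag{4}$$

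It is at least as tight as the relaxation of [8], [9]. Indeed, applying $\langle\cdot\rangle$ to $VV^{\mathsf H}$, $VI^{\mathsf H}$ and $II^{\mathsf H}$ gives a feasible point of that relaxation with the same injections.

We strengthen (4) with variables $\psi_k$ and $\pi_k$, which stand for $s_k\bar u_k$ and $|s_k|^2$. For each device we require

$$\begin{bmatrix}1&\langle\bar u_k\rangle&\bar s_k\\ \langle u_k\rangle&\langle|u_k|^2\rangle&\bar\psi_k\\ s_k&\psi_k&\pi_k\end{bmatrix}\succeq0,\qquad \begin{bmatrix}\langle|u_k|^2\rangle&\bar\psi_k\\ \psi_k&\pi_k\end{bmatrix}\succeq v^2\begin{bmatrix}1&\langle x_k\rangle\\ \langle\bar x_k\rangle&L_{kk}\end{bmatrix}. \tag{5}$$

We also require $\pi_k\le\sigma_k^2$, and for a fixed device we set $\pi_k$ equal to the constant $|s_k|^2$. Let $\mathcal K$ be the set of $(W,\psi,\pi)$ that satisfy these constraints, $W\succeq0$, and $s=\langle u\circ\bar x\rangle\in\mathcal S$. It is convex, and it is compact because $v^2L_{kk}\le\sigma_k^2$. The *strengthened relaxation* is

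$$\underset{\mathcal K}{\text{minimize}}\quad\operatorname{tr}(RL)+f(s)+\textstyle\sum_ka_k\pi_k\qquad\text{subject to}\quad\langle g_l\rangle\le0\ \ \forall l. \tag{6}$$

At a physical point, the two sides of the second inequality in (5) differ by $(|u_k|^2-v^2)$ times the outer product of $(1,\bar x_k)^{\mathsf T}$. Lemma 1 below gives $|u_k|\ge v$, so (6) is a relaxation of (3).

**Definition 1.** Problem (6) is *exact* if $W$ has rank 1 at every optimal solution.

In that case $\tilde x$ is feasible for (3) and $\pi_k\ge|s_k|^2$, so $\tilde x$ is optimal for (3).

## III. Perturbation Analysis

### A. Power Flow and Prices

Write $|\delta|_\sigma:=\max_k|\delta_k|/\sigma_k$.

**Lemma 1.** For each $s\in\mathcal D$, exactly one $x=x(s)$ satisfies (1) and $\min_k|u_k|\ge\frac12$. It has $\|u-\mathbf 1\|_\infty\le1-v$. The real-linear Jacobian $J\delta:=u\circ\bar\delta+\bar x\circ Z\delta$ satisfies $|J\delta|_\sigma\ge(2v-1)|\delta|_\sigma$. Hence $x(\cdot)$ extends real-analytically near each point of $\mathcal D$, and is Lipschitz on $\mathcal D$ with constant $1/(2v-1)$.

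*Proof.* The map $u\mapsto\mathbf 1+Z\,\overline{(s/u)}$ sends the ball $\|u-\mathbf 1\|_\infty\le1-v$ into itself. On this ball it has Lipschitz constant at most $\xi/v^2<1$, so it has a unique fixed point there.

Any solution with $m:=\min_k|u_k|\ge\frac12$ has $1-m\le\|u-\mathbf 1\|_\infty\le\xi/m$. Thus $m\ge v$, and the solution lies in the ball.

Finally, $|x_k|\le\sigma_k/v$ gives $|J\delta|_\sigma\ge(v-\xi/v)|\delta|_\sigma=(2v-1)|\delta|_\sigma$. The inverse function theorem gives the rest. ∎

Let $q(x)=q(0)+2\operatorname{Re}b^{\mathsf H}x+x^{\mathsf H}Qx$ be real, with $Q$ Hermitian. Its *price vector* $\lambda$ at $s$ is defined by $\mathrm d\,q(x(s))=\operatorname{Re}\lambda^{\mathsf T}\mathrm ds$. Comparing $\operatorname{Re}\lambda^{\mathsf T}J\delta$ with $2\operatorname{Re}\delta^{\mathsf H}(b+Qx)$ gives

$$\lambda\circ u+Z^{\mathsf H}(\bar\lambda\circ x)=2(b+Qx),\qquad\text{hence}\qquad\|\lambda\|_\infty\le\frac{2\|b+Qx\|_\infty}{2v-1}. \tag{7}$$

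Fix $s^*\in\mathcal D$, let $x^*=x(s^*)$, and evaluate $J$ and $\lambda$ there. For every $x=x^*+\delta$ we have $u\circ\bar x-s^*=J\delta+(Z\delta)\circ\bar\delta$. Therefore

$$q(x)=q(x^*)+\operatorname{Re}\lambda^{\mathsf T}(u\circ\bar x-s^*)+\delta^{\mathsf H}Q\delta-\operatorname{Re}\delta^{\mathsf H}\operatorname{diag}(\lambda)Z\delta. \tag{8}$$

This is an identity of polynomials, so it remains true after applying $\langle\cdot\rangle$. When $q$ is the loss, we call $\lambda$ the *marginal losses*. The last two terms of (8) then equal

$$\Phi(\delta):=\operatorname{Re}\delta^{\mathsf H}(I-\operatorname{diag}\lambda)Z\delta, \tag{9}$$

where from now on $I$ denotes the identity matrix.

### B. Perturbation Around a Loop

**Theorem 1.** Let $s^*$ be optimal for (3), with all operating limits slack. If the marginal losses at $s^*$ are not all equal along some loop, then the optimal value of (4) is strictly below that of (3). For any loop of at least three devices, the set of $s\in\mathcal D$ at which they are all equal has Lebesgue measure zero.

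*Proof.* Let $c\ne0$ be a circulation on the loop. Since $\lambda$ is not constant there, $\bar\lambda\circ c$ is not a multiple of $c$. By (2), $Z^{\mathsf H}(\bar\lambda\circ c)\ne0$. Also $Zc=Z^{\mathsf H}c=0$, so
$$\Phi(c+y)=\Phi(y)-\operatorname{Re}c^{\mathsf H}\operatorname{diag}(\lambda)Zy .$$
The last term is a nonzero linear function of $y$, and $\Phi(y)$ is quadratic. Thus some $d=c+y$ has $\Phi(d)<0$.

For small $h>0$, Lemma 1 provides $x_h=x^*+O(h)$ with injection $s^*-h(Zd)\circ\bar d$. Take $\tilde x=x_h$ and $L=x_hx_h^{\mathsf H}+h\,dd^{\mathsf H}$. Then $\langle u\circ\bar x\rangle=s^*$, and the slack constraints still hold. By (8), the cost changes by
$$\Phi(x_h-x^*)+h\Phi(d)=h\Phi(d)+O(h^2)<0 .$$

For the second claim, take two devices $k,l$ of the loop. By (7), $\lambda=2R\bar s+O(\|s\|^2)$ near $s=0$. If rows $k$ and $l$ of $R$ were equal, (2) would give a nonzero circulation supported on these two devices. This is impossible, because they are not parallel. So $\lambda_k-\lambda_l$ is a nonzero real-analytic function on the interior of $\mathcal D$, and its zero set has measure zero. ∎

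In particular, consider a feeder with fixed loads and one or more closed deltas. For almost all loads at which the limits are slack, the relaxation of [8], [9] has a gap. The perturbation above is arbitrarily small, so adding current bounds that are slack at $x^*$ does not remove the gap.

## IV. Sufficient Conditions

### A. Notations

Let $\Sigma:=\operatorname{diag}(\sigma_k)$ and $A:=\operatorname{diag}(a_k)$. Let $\theta$ be the least number with $Z^{\mathsf H}\Sigma Z\preceq\theta R$, which is finite by (2). Define

$$\eta:=\frac{\max\{\xi,\theta\}}{v^2},\qquad \ell:=\max_{s\in\mathcal S}\|R\bar s\|_\infty\le\xi,\qquad\Lambda:=\frac{2\big(\ell+(1-v)^2\big)}{2v-1}.$$

Lemma 1 gives $|x_k-\bar s_k|\le\sigma_k(1-v)/v$, so $\|Rx\|_\infty\le\ell+(1-v)^2$. By (7), $\Lambda$ bounds all marginal losses on $\mathcal S$.

**Definition 2.** The *separation* of the controllable devices is

$$\rho:=\max\Big\{2\sqrt{\kappa_1\kappa_2}\ :\ \kappa_1,\kappa_2\ge0,\ \ \big[R+A-\kappa_1\Sigma^{-1}-\kappa_2Z^{\mathsf H}\Sigma Z\big]_{\mathcal C\mathcal C}\succeq0\Big\},$$

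with $\rho=\infty$ if $\mathcal C$ is empty.

This is a convex problem in two scalars. We have $\rho>0$ exactly when $[R+A]_{\mathcal C\mathcal C}\succ0$, that is, when no loop consists of controllable devices with $a_k=0$. The separation is small when controllable devices can exchange current through little resistance and at little cost.

**Definition 3.** The *index* of (3) is

$$\chi:=\Lambda\left(\frac{v(1+\eta)^2}{(2v-1)\rho}+\eta\right),$$

with $\chi=\infty$ if $\rho=0$.

At light load $v\to1$ and $\eta\to0$, so $\chi\approx\Lambda/\rho$.

### B. Main Results

We use two further conditions.

**A2:** $\chi<1$.

**A3:** There are no operating limits, or they hold at an optimum of the problem without them.

The constraints that define $\mathcal S$ may bind in any way. They can include linearized voltage and flow limits.

**Theorem 2.** If A1, A2 and A3 hold, then (6) is exact and (3) has a unique solution. Moreover, the cost in (3) is a convex function of $s$ on $\mathcal S$.

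The next theorem shows that the constant in A2 cannot be improved by any efficient method. Input numbers have real and imaginary parts in $\mathbb Q(\sqrt3)$, which allows an exactly balanced source.

**Theorem 3.** For every $\epsilon>0$, it is NP-hard to decide whether the optimal value of (3) is at most a given number, even for instances with all of the following properties.

1. The network is a three-phase tree with a balanced source and no mutual impedance.
2. The function $f$ is linear, $A=0$, the set $\mathcal S$ is a box in the real and reactive injections, and there are no operating limits.
3. Each leaf has one line-to-line device, and there are no other devices.
4. $\xi<\epsilon$ and $\chi<1+\epsilon$.

If each leaf has a closed delta instead, the problem is NP-hard under 1), 2) and $\xi<\epsilon$.

The separation has simple lower bounds. The first two below do not involve the size or topology of the network.

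**Corollary 1.**

(a) If $a_k\sigma_k\ge\kappa$ for all $k\in\mathcal C$, then $\rho\ge2\sqrt{\kappa/\theta}$.

(b) Suppose each $k\in\mathcal C$ has its own service line, which carries no other current and dissipates $r_k|x_k|^2$. If $r_k\sigma_k\ge\kappa$ for all $k\in\mathcal C$, then $\rho\ge\sqrt{\kappa/\theta}$.

(c) If the controllable devices form no loop, then A1 and A2 hold once $\mathcal S$ and $\sigma$ are scaled by a small enough factor.

*Proof.* For (a), take $(\kappa_1,\kappa_2)=(\kappa,1/\theta)$. For (b), the service lines give $R_{\mathcal C\mathcal C}\succeq\kappa[\Sigma^{-1}]_{\mathcal C\mathcal C}$, so we may take $(\kappa/2,1/(2\theta))$. For (c), the value of $\rho$ with $A=0$ is positive and invariant under scaling $\sigma$, while $\xi$, $\Lambda$ and $\eta$ tend to zero. ∎

Condition A3 can be replaced by a margin. Write $g_l=g_l(0)+2\operatorname{Re}b_l^{\mathsf H}x+x^{\mathsf H}G_lx$. Since $g_l$ depends only on $V$, there is $\beta_l\ge0$ with $G_l\succeq-\beta_lR$. Let $\Lambda_l$ bound the prices of $g_l$ on $\mathcal S$, for example through (7). Put $\chi_l:=\beta_l+\Lambda_l\chi/\Lambda$.

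**Corollary 2.** Suppose A1 and A2 hold. Let $x^\circ$ be feasible for (3) with $g_l(x^\circ)<0$ for all $l$. Let $\Delta$ be its cost minus the optimal value without operating limits. If
$$\chi+\Delta\max_l\frac{\chi_l}{|g_l(x^\circ)|}<1,$$
then (6) is exact.

## V. Proofs of the Main Results

### A. Review

The arguments in [1], [3] study the null space of an optimal dual matrix. We do not use them. A multiphase slack bus fixes a rank-one block of the voltage matrix, so no feasible matrix is positive definite and Slater's condition does not supply that dual matrix. We have instead eliminated the slack voltages before lifting.

Theorem 1 shows a further obstacle. A current in a loop costs nothing, so the Lagrangian of (4) is indefinite. Constraint (5) removes this freedom, because it bounds the spread of each current by the spreads of the device's power and voltage.

### B. Preliminaries

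For a matrix $D$ with $N$ rows, let $D_k$ be row $k$, and put
$$\|D\|_+:=\|\Sigma^{1/2}D\|_F,\qquad\|D\|_-:=\|\Sigma^{-1/2}D\|_F,\qquad\|D\|_R:=\|R^{1/2}D\|_F.$$
The symmetric matrix $(\sqrt{\sigma_k}|Z_{kl}|\sqrt{\sigma_l})$ is similar to $(|Z_{kl}|\sigma_l)$, so its norm is at most $\xi$. Together with (2) and the definition of $\theta$, this gives

$$\|ZD\|_+\le\xi\|D\|_-,\qquad\|D\|_R\le\sqrt\xi\,\|D\|_-,\qquad\|ZD\|_+\le\sqrt\theta\,\|D\|_R. \tag{10}$$

Fix a point of $\mathcal K$ with injection $s$. Fix any $s^*\in\mathcal S$, with current $x^*$ and voltage $u^*$. The matrix
$$\langle(x-x^*)(x-x^*)^{\mathsf H}\rangle=(L-\tilde x\tilde x^{\mathsf H})+(\tilde x-x^*)(\tilde x-x^*)^{\mathsf H}$$
is positive semidefinite. Factor it as $DD^{\mathsf H}$. Then $D=0$ if and only if $W$ is the lift of $x^*$. Define
$$S_k^2:=\pi_k-2\operatorname{Re}(\bar s_k^*s_k)+|s_k^*|^2,\qquad\mathcal E:=\|D\|_R^2+\sum_ka_kS_k^2 .$$
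By (5), $S_k^2\ge0$, and we take $S_k\ge0$. For a fixed device $S_k=0$.

**Lemma 2.** For every $k$,
$$\|D_k\|\le\frac{S_k}{v}+\frac{\sigma_k}{v^2}\|(ZD)_k\| .$$

*Proof.* The first matrix in (5) is a Gram matrix for the symbols $1,u_k,s_k$. It therefore defines a seminorm $[\![\cdot]\!]$ on their linear combinations, with
$$[\![s_k-s_k^*]\!]=S_k,\qquad[\![u_k-u_k^*]\!]=\|(ZD)_k\|.$$
Apply the second inequality in (5) to the coefficients $(-\bar x_k^*,1)$. This gives
$$[\![s_k-\bar x_k^*u_k]\!]^2\ge v^2\langle|x_k-x_k^*|^2\rangle=v^2\|D_k\|^2 .$$
Since $s_k^*=u_k^*\bar x_k^*$, we have $s_k-\bar x_k^*u_k=(s_k-s_k^*)-\bar x_k^*(u_k-u_k^*)$. The triangle inequality and $|x_k^*|\le\sigma_k/v$ finish the proof. ∎

**Lemma 3.** If $\rho>0$, then $\|D\|_-\|ZD\|_+\le(\chi/\Lambda)\,\mathcal E$. Moreover, $\mathcal E=0$ implies $D=0$.

*Proof.* Put $U:=\|ZD\|_+$. By Lemma 2 we can write $D=X+E$, splitting each row into two parallel parts, so that
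$$\|X_k\|\le S_k/v,\qquad\|E_k\|\le\sigma_k\|(ZD)_k\|/v^2 .$$
The rows of $X$ vanish outside $\mathcal C$, and $\|E\|_-\le U/v^2$. By (10),
$$\|X\|_R\le\|D\|_R+\sqrt\xi\,U/v^2\le(1+\eta)\|D\|_R .$$
Also $1/v=1+\xi/v^2\le1+\eta$. Hence

$$\operatorname{tr}X^{\mathsf H}(R+A)X\le(1+\eta)^2\mathcal E. \tag{11}$$

By Definition 2, the left side is at least $\kappa_1\|X\|_-^2+\kappa_2\|ZX\|_+^2\ge\rho\|X\|_-\|ZX\|_+$. If $\mathcal C$ is empty, then simply $X=0$.

Next, (10) gives $U\le\|ZX\|_++\xi U/v^2$, that is, $U\le\frac v{2v-1}\|ZX\|_+$. Since $U^2\le\theta\mathcal E$,
$$\|D\|_-U\le\|X\|_-U+\frac{U^2}{v^2}\le\left(\frac{v(1+\eta)^2}{(2v-1)\rho}+\eta\right)\mathcal E .$$

If $\mathcal E=0$, then $U=0$ and so $E=0$. Then (11) and $[R+A]_{\mathcal C\mathcal C}\succ0$ give $X=0$. ∎

### C. Proof of Theorem 2 and Corollary 2

Let $q$ be as in Section III-A, with $Q\succeq\beta R$ for some $\beta\le1$. Let $\lambda$ be its price vector at $s^*$, and set $\gamma:=\lambda+2A\bar s^*$. Apply $\langle\cdot\rangle$ to (8). The last term is bounded by
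$$\big|\operatorname{tr}D^{\mathsf H}\operatorname{diag}(\lambda)ZD\big|\le\|\lambda\|_\infty\|D\|_-\|ZD\|_+ .$$
Also $\pi_k=|s_k^*|^2+2\operatorname{Re}\bar s_k^*(s_k-s_k^*)+S_k^2$. Lemma 3 now gives

$$\langle q\rangle+\sum_ka_k\pi_k\ \ge\ q(x^*)+\sum_ka_k|s_k^*|^2+\operatorname{Re}\gamma^{\mathsf T}(s-s^*)+\Big(\beta-\frac{\chi\|\lambda\|_\infty}{\Lambda}\Big)\mathcal E. \tag{12}$$

Choose $s^*$ to minimize $q(x(s))+\sum_ka_k|s_k|^2+f(s)$ over $\mathcal S$. Since $f$ and $\mathcal S$ are convex, first-order optimality gives
$$\operatorname{Re}\gamma^{\mathsf T}(s-s^*)+f(s)-f(s^*)\ge0\qquad\forall s\in\mathcal S .$$
Add this to (12). If the coefficient of $\mathcal E$ is positive, every point of $\mathcal K$ with $D\ne0$ costs strictly more than the lift of $x^*$. Thus:

$(\ast)$ If $\beta>\chi\|\lambda\|_\infty/\Lambda$, every minimizer of $\langle q\rangle+\sum_ka_k\pi_k+f(s)$ over $\mathcal K$ has $W$ equal to the lift of $x^*$.

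For Theorem 2, let $q$ be the loss. Then $\beta=1$ and $\|\lambda\|_\infty\le\Lambda$, so A2 and $(\ast)$ give exactness and uniqueness without operating limits. Under A3 the lift of $x^*$ satisfies the limits, so the same conclusions hold with them.

Next, apply (12) to the lift of $x(s)$, for arbitrary $s,s^*\in\mathcal S$. It shows that the smooth part of the cost lies above each of its tangent planes on $\mathcal S$. The cost is therefore convex, and Theorem 2 is proved.

For Corollary 2, the lift of $x^\circ$ is a point of $\mathcal K$ at which the finitely many constraints $\langle g_l\rangle\le0$ are strict. They therefore have Lagrange multipliers $\mu_l\ge0$, and every solution of (6) minimizes the Lagrangian over $\mathcal K$. By Theorem 2, the value of (6) is at least the optimal value without limits. Evaluating the Lagrangian at $x^\circ$ then gives $\sum_l\mu_l|g_l(x^\circ)|\le\Delta$.

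Take $q=x^{\mathsf H}Rx+\sum_l\mu_lg_l$. We may use $\beta=1-\sum_l\mu_l\beta_l$, and $\|\lambda\|_\infty\le\Lambda+\sum_l\mu_l\Lambda_l$. Hence
$$\beta-\chi\|\lambda\|_\infty/\Lambda\ge1-\chi-\sum_l\mu_l\chi_l>0,$$
and $(\ast)$ applies. ∎

### D. Proof of Theorem 3

We reduce from PARTITION [19]: given positive integers $n_1,\dots,n_n$, decide whether $\sum_j\pm n_j=0$ for some choice of signs. Put $T:=\sum_jn_j$ and $\alpha_j:=n_j/T$. For any family $y_j$, write $\hat y:=\sum_j\alpha_jy_j$.

Fix a rational $t$ with $0<t<\min\{1,\epsilon/2\}$, and then a sufficiently small rational $r>0$. Set
$$z:=(1+2\mathrm i)r,\qquad\tau:=tr,\qquad\varepsilon:=5r^3 .$$
None of the constants below depends on the PARTITION instance.

*Step 1: the network.* Let $\omega:=e^{2\pi\mathrm i/3}$, and let the slack voltage be $(1,\omega,\omega^2)$. The lines are as follows.

- A trunk of impedance $\tau I$ joins bus 0 to a hub.
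- For each $j$, a lateral of impedance $(z/\alpha_j)I$ joins the hub to a bus $j$.
- For $k=0,1,2$, a service line of impedance $(3\varepsilon/2\alpha_j)I$ joins bus $j$ to a leaf $(j,k)$.

Leaf $(j,k)$ has one device, between phases $k$ and $k+1$ modulo 3, with rating $2\alpha_j$.

Define $e_0,e_1,e_2\in\mathbb C^3$ by $(e_m)_k=\omega^{mk}$. Let $P:=I-e_2e_2^{\mathsf H}/3$, the orthogonal projection that annihilates $e_2$. Here $w_{(j,k)}=\omega^k(1-\omega)$. A line of impedance $\zeta I$ on the common path of two devices of types $k$ and $l$ therefore contributes $\zeta(3\delta_{kl}-1)/(3\omega^{k-l})=\zeta P_{kl}$ to $Z$. Group the currents as $x_j=\alpha_jy_j\in\mathbb C^3$. Since $P_{kk}=2/3$,

$$(Zx)_j=(zP+\varepsilon I)y_j+\tau P\hat y. \tag{13}$$

In particular, $\xi=O(r)$.

*Step 2: costs and constraints.* Take the base point $x_j^*=\alpha_je_1$. The voltages in every group are $u^0:=\mathbf 1+(z+\tau+\varepsilon)e_1$, and $s_j^*=\alpha_ju^0\circ\bar e_1$. By (7), the marginal losses in every group equal the solution $\lambda^0$ of
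$$\lambda^0\circ u^0+\big((\bar z+\tau)P+\varepsilon I\big)(\bar\lambda^0\circ e_1)=2(r+\tau+\varepsilon)e_1 .$$
Thus $\lambda^0=2(1+t)r\,e_1+O(r^2)$.

Set $f(s):=-\operatorname{Re}\lambda^{\mathsf T}s$. By (8), the cost at any power flow $x^*+\delta$ equals $F^*+\Phi(\delta)$, where $F^*$ is the cost at $x^*$. Let $\mathcal S$ consist of the points $s_j=s_j^*+h\alpha_jp_j$ with
$$p_{j0}\in[-1,1]\subset\mathbb R,\qquad|\operatorname{Re}p_{jk}|,\,|\operatorname{Im}p_{jk}|\le M\quad(k=1,2).$$
We choose $M\ge1$ and $h>0$ below, with $hM\le r$. For small $r$ this ensures $\mathcal S\subseteq\mathcal D$.

*Step 3: the index.* On $\mathcal S$ we have $\bar s_j/\alpha_j=e_1+O(r)$. Hence $\ell=(1+t)r+O(r^2)$ and $\Lambda=2(1+t)r+O(r^2)$.

By (13), the matrix $\Sigma^{1/2}Z\Sigma^{1/2}$ is normal. Its eigenvalues have the form $2\mu$ with
$$\mu\in\{\varepsilon,\ z+\varepsilon,\ z+\tau+\varepsilon\}.$$
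So $\theta=O(r)$. Also $(\kappa_1,\kappa_2)$ is feasible in Definition 2 whenever $\operatorname{Re}\mu\ge\kappa_1/2+2\kappa_2|\mu|^2$ for these three values.

Since $(1+t)^2+4\le5(1+t)$, this holds with $\kappa_1=10r^3(1-o(1))$ and $\kappa_2=(1-o(1))/(10r)$ as $r\to0$. Therefore $\rho\ge2r(1-o(1))$ and $\chi\le1+t+o(1)$. Property 4 holds for small $r$.

*Step 4: the cost to second order.* For $\tau'\in\{0,\tau\}$ and $d\in\mathbb C^3$, define
$$\begin{aligned}\Phi_{\tau'}(d)&:=\operatorname{Re}d^{\mathsf H}(I-\operatorname{diag}\lambda^0)\big((z+\tau')P+\varepsilon I\big)d,\\ J_{\tau'}d&:=u^0\circ\bar d+\bar e_1\circ\big((z+\tau')P+\varepsilon I\big)d .\end{aligned}$$
Given $p$, let $(\alpha_jd_j)_j:=J^{-1}(\alpha_jp_j)_j$. By (13), this is equivalent to

$$\hat p=J_\tau\hat d,\qquad p_j-\hat p=J_0(d_j-\hat d). \tag{14}$$

Lemma 1 and the identity $s-s^*=J\delta+(Z\delta)\circ\bar\delta$ give $\delta_j=\alpha_j(hd_j+O(h^2))$, uniformly in $j$. Since $\sum_j\alpha_j=1$, the cost on $\mathcal S$ is

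$$F^*+h^2\Big[\Phi_\tau(\hat d)+\sum_j\alpha_j\Phi_0(d_j-\hat d)\Big]+O(h^3). \tag{15}$$

The implied constant depends only on $r$, $t$ and $M$.

*Step 5: two signs.* Let $m_{\tau'}$ be the minimum of $\Phi_{\tau'}(d)$ subject to $(J_{\tau'}d)_0=1$. We claim that it is attained and that

$$m_0<0,\qquad m_\tau>m_0. \tag{16}$$

Write $d=c_2e_2+r(c_1e_1+c_0e_0)$ and $\zeta:=(z+\tau')/r$. The vectors $e_m$ are orthogonal with squared norm 3, and $e_1\circ e_1=e_2$. As $r\to0$, we get $(J_{\tau'}d)_0\to\bar c_2$ and
$$\frac{\Phi_{\tau'}(d)}{3r^3}\ \to\ 5|c_2|^2+(\operatorname{Re}\zeta)\big(|c_1|^2+|c_0|^2\big)-2(1+t)\operatorname{Re}(\zeta\bar c_2c_1),$$
in the sense of coefficients. The limit form is positive definite on $\{c_2=0\}$. So for small $r$, $\Phi_{\tau'}$ is positive definite on $\{(J_{\tau'}d)_0=0\}$, the minimum is attained at some $d^{\tau'}$, and
$$\frac{m_{\tau'}}{3r^3}\ \to\ 5-(1+t)^2\frac{|\zeta|^2}{\operatorname{Re}\zeta}.$$
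For $\tau'=0$, the ratio $|\zeta|^2/\operatorname{Re}\zeta$ equals 5. For $\tau'=\tau$, it equals $(1+t)+4/(1+t)<5$. This proves (16).

*Step 6: the reduction.* Fix the real numbers $\nu_j:=p_{j0}$. By (14) and homogeneity, the bracket in (15) is at least

$$m_\tau\hat\nu^2+m_0\sum_j\alpha_j(\nu_j-\hat\nu)^2=m_0+|m_0|\sum_j\alpha_j(1-\nu_j^2)+(m_\tau-m_0)\hat\nu^2. \tag{17}$$

Equality holds at $d_j=\hat\nu d^\tau+(\nu_j-\hat\nu)d^0$. This point is feasible once $M$ is an integer exceeding $\|J_\tau d^\tau\|_\infty+2\|J_0d^0\|_\infty$.

If a partition exists, the minimum of (17) over $[-1,1]^n$ is $m_0$. Suppose none exists. Then $|\sum_j\alpha_j\operatorname{sign}\nu_j|\ge1/T$, with $\operatorname{sign}0:=1$, and so
$$|\hat\nu|+\sum_j\alpha_j(1-\nu_j^2)\ \ge\ |\hat\nu|+\sum_j\alpha_j(1-|\nu_j|)\ \ge\ 1/T .$$
One of the two terms on the left is at least $1/(2T)$. Hence (17) is at least $m_0+\gamma_0/T^2$, where $\gamma_0:=\min\{|m_0|,m_\tau-m_0\}/4$.

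Take $h=h_0/T^2$, with a rational constant $h_0$ so small that $hM\le r$ and the error in (15) is at most $\gamma_0h^2/(4T^2)$. Then the optimal value is at most
$$F^*+h^2\Big(m_0+\frac{\gamma_0}{2T^2}\Big)$$
if and only if a partition exists. All data lie in $\mathbb Q(\sqrt3,\mathrm i)$ and can be computed in polynomial time.

For closed deltas, contract the service lines, which sets $\varepsilon=0$, and omit Step 3. The constant term 5 disappears from the limits in Step 5, so (16) still holds. The rest is unchanged. ∎

## VI. Discussion and Example

### A. Discussion

At light load, the connection pattern of the controllable devices decides tractability. If they form no loop, Corollary 1(c) and Theorem 2 give exactness for every convex cost, whatever loops the fixed loads form. If they form closed deltas, the problem is NP-hard at arbitrarily small loading. Theorems 2 and 3 locate the transition between these cases.

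By Corollary 1(a), a cost curvature $\kappa$ slightly above $\Lambda^2\theta/4$ restores exactness at light load. This is of third order in the loading when $\theta=O(\xi)$. Adding such curvature changes any cost by at most $\kappa\sum_{k\in\mathcal C}\sigma_k$. In the absence of operating limits, (6) therefore also gives a feasible, nearly optimal point for the hard instances.

The results have limits. Sharpness is a worst-case statement, and a particular instance with $\chi\ge1$ may still be exact. The reduction uses numbers with polynomially many bits and narrow boxes, so it proves NP-hardness in the weak sense. Binding nonlinear limits are covered only under the margin in Corollary 2. Line charging, transformers and voltage-dependent loads are outside our model.

### B. Illustrative Example

*The size of the gap.* Consider two buses, a balanced source of unit magnitude, and a line of impedance $rI$. A closed delta draws real powers $(p,0,0)$. As $p\to0$, the true loss is $\frac23rp^2(1+o(1))$.

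The relaxation of [8], [9] has a matrix variable $X$ for the products of bus voltages and delta currents. The delta draws $\operatorname{diag}(\Gamma X)$ and the network supplies $\operatorname{diag}(X\Gamma)$, where $\Gamma$ is given below. The block for the squared delta currents is unbounded. Hence every $X$ is allowed once an arbitrarily small multiple of $I$ is added to the voltage block of the load bus. Take
$$\Gamma=\begin{bmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{bmatrix},\qquad X=\frac p3\begin{bmatrix}1&0&0\\-2&-1&0\\0&-1&0\end{bmatrix}.$$
Then $\operatorname{diag}(\Gamma X)=(p,0,0)$, while $\operatorname{diag}(X\Gamma)=(p,p,p)/3$. The network sees a balanced wye load, and the relaxed loss is at most $\frac13rp^2(1+o(1))$. That relaxation misses half of the loss. For (6) we have $\rho=\infty$ and $\chi=\Lambda\eta\to0$, so it is exact.

*A class of feeders.* Take any network in which $Y$ is $e^{-\mathrm i\pi/4}$ times a real matrix, so that reactances equal resistances. Suppose $\xi\le0.05$. The size, the topology and the mix of connections are arbitrary.

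Here $Z=\sqrt2\,e^{\mathrm i\pi/4}R$, so $\ell\le\xi/\sqrt2$ and $\theta\le\sqrt2\,\xi$. These give $\Lambda<0.0853$, $\eta<0.079$ and
$$\chi<0.0853\,\big(1.233/\rho+0.079\big).$$
Thus A2 holds when $\rho\ge0.11$. By Corollary 1, either of the following is enough.

- Every controllable device has $a_k\sigma_k\ge2.2\times10^{-4}$.
- Every controllable device has its own service line with $r_k\sigma_k\ge10^{-3}$, a resistive drop of 0.1% at its rating.

## VII. Conclusion

We have given a condition on the data under which multiphase OPF with wye, delta and neutral connections has an exact SDP relaxation, and shown that the problem becomes NP-hard immediately beyond it. The existing delta relaxation is generically inexact because currents in device loops are free. Two small constraints per device close this gap whenever marginal losses are below the separation of the controllable devices, in the sense of A2.
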